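# Frames of Neurons and the Geometry of the Input Distribution

Claude

*Autonomous unpublished manuscript*

Ridgelets give a stable expansion into neurons of any function which is square integrable for Lebesgue measure on a cube. The inputs of a network, however, follow a probability distribution $\mu$, and its error is measured in $L^2(\mu)$. We ask when $L^2(\mu)$ has a frame of ridge functions, allowing each neuron its own activation. We prove that

- for a density $w$ on an open subset of $\mathbf R^n$, $n\ge2$, with $1/w$ locally integrable, the optimal ratio of the frame bounds is exactly $\sup w/\inf w$, so that Gaussian inputs admit no frame of neurons;
- for every probability measure on the sphere, explicit differences of two parallel ReLU neurons form a frame which is as nearly tight as one wishes, with bounds independent of the measure.

Nearly tight frames also exist for every bounded density on a compact analytic manifold without boundary. A compact connected analytic hypersurface of $\mathbf R^n$, $n\ge4$, has frames for all distributions if and only if it is convex. Finally, a Besicovitch-type construction shows that any density has nearly tight frames once a set of arbitrarily small probability is discarded.

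## 1. INTRODUCTION

Let $\mu$ be a Borel probability measure on $\mathbf R^n$, $n\ge2$, and write $\langle f,g\rangle$ and $\|f\|$ for the inner product and norm of $L^2(\mu)$. A network with one hidden layer represents a function as a sum

$$f=\sum_i\alpha_i r_i,\qquad r_i(x)=g_i(u_i\cdot x),$$

of *ridge functions*, or neurons, with directions $u_i\in\mathbf S^{n-1}$. The profiles $g_i$ are usually dilates and translates of one activation. Here they may be arbitrary Borel functions.

Such a representation is stable if the map $\alpha\mapsto\sum\alpha_ir_i$ is bounded from $\ell^2$ onto $L^2(\mu)$. Equivalently, the neurons form a *frame*: there are $0<A\le B<\infty$ with

$$A\|f\|^2\le\sum_i|\langle f,r_i\rangle|^2\le B\|f\|^2,\qquad f\in L^2(\mu).\tag{1}$$

The coefficients can then be computed by a linear procedure, they depend continuously on $f$, and their size reflects that of $f$.

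Candès [4] proposed (1) as the basis for a constructive theory of neural networks, and proved it for his ridgelets when $\mu$ is uniform on a cube. His theorem extends at once to densities bounded above and below on a bounded set. It leaves out Gaussian inputs, densities which tend to zero somewhere, and inputs confined to a set of lower dimension. Continuous ridgelet formulas have been developed in many settings [4, 14, 19, 20], including Gaussian ones. It is natural to expect that a suitable choice of activation and weights would produce frames there too.

We show that this depends on the geometry of $\mu$. Let $\kappa(\mu)$ be the infimum of $B/A$ over all frames of ridge functions in $L^2(\mu)$, with $\kappa(\mu)=\infty$ if there is none.

### 1.1. An Obstruction

Suppose that $\mu$ has a density $w$ on an open set where $1/w$ is locally integrable. Theorem 1 states that

$$\kappa(\mu)=\frac{\operatorname{ess\,sup}w}{\operatorname{ess\,inf}w}.\tag{2}$$

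The right side is the ratio obtained by ignoring $w$ and using a tight frame for Lebesgue measure. Thus no adaptation of the directions or activations to the data improves the conditioning.

### 1.2. A Representation for All Distributions

Suppose next that the inputs have unit length. For an arbitrary $\mu$ on $\mathbf S^{n-1}$ and an integer $M\ge1$ we construct ridgelets $\psi_{k,Q}$, each a combination of at most two ReLU neurons with a common direction, such that

$$\Big|\Big(\sum_{k,Q}|\langle f,\psi_{k,Q}\rangle|^2\Big)^{1/2}-\|f\|\Big|\le\frac{C_n}{\sqrt M}\,\|f\|.\tag{3}$$

This is Theorem 2. No density, doubling or dimension condition is imposed on $\mu$.

Three further results describe the ground between (2) and (3). Curvature gives $\kappa(\mu)=1$ for all bounded densities on a manifold (Theorem 3). For compact connected analytic hypersurfaces in dimension $n\ge4$, convexity is exactly what is needed to treat all measures (Theorem 4). The obstruction (2) disappears when a suitable set of small probability is removed (Theorem 5).

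### 1.3. Applications

Gradient descent on the coefficients $\alpha_i$, with the best constant step, contracts the residual by the worst-case factor $(B-A)/(B+A)$, where $A$ and $B$ are the optimal bounds in (1). By (2), no fixed hidden layer gives a factor less than one for Gaussian inputs. By (3), the factor can be made arbitrarily small for any distribution after the injective normalization

$$x\mapsto\frac{(x,1)}{\sqrt{1+|x|^2}}.$$

The proof of (3) also gives frames for every $\mu$ on $\mathbf R^n$ whose elements are ReLU networks with two hidden layers and $O(n)$ units. Stability therefore separates one hidden layer from two.

### 1.4. Innovations

Exponentials are ridge functions, and for frames of exponentials the lower bound in (2) is due to Dutkay and Lai [7], following Lai [13]. That setting has the advantage that translation preserves the modulus of a Fourier transform. General profiles have no such symmetry. We replace it by a Fourier multiplier which depends only on direction and which moves a wave packet along its own wave front. The two theories have different answers. The bound of [7] holds for every measurable density, whereas (2) does not. Surface measure on the sphere has no frame of exponentials [10].

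Poor conditioning of particular networks, and the effect of a nonuniform density on training, are studied in [1, 2, 23]. Formula (2) concerns all hidden layers at once.

For the uniform measure on the sphere, needlets [15] are a tight frame of ridge functions. Frames and Littlewood–Paley decompositions are available for more general measures under doubling or growth conditions [5, 22], and on manifolds with deeper networks [18]. Their elements are in general not ridge functions. Our proof of (3) compares averages with martingales, as in [11], and uses the random dyadic grids of Nazarov, Treil and Volberg [16]. The additional idea is to subtract averages $M$ scales apart. The martingale term then grows like $\sqrt M$, while the error of comparison stays bounded.

Theorem 5 was suggested by Nikodym sets [8], and its proof adapts the digit construction of Besicovitch sets in [12]. Section 5 describes what we leave open.

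## 2. THE OBSTRUCTION FOR DENSITIES

We write $\hat F(\xi)=\int e^{-i\xi\cdot x}F(x)\,dx$. The Radon transform $P_uF(t)$ is the integral of $F$ over the hyperplane $u\cdot x=t$, so that $\widehat{P_uF}(\eta)=\hat F(\eta u)$. Functions may be complex valued. Taking real and imaginary parts turns a frame of ridge functions into a real one with the same bounds.

Since scalar factors can be absorbed in the profiles, continuous transforms lead to the same number $\kappa(\mu)$ as discrete ones.

**LEMMA 1.** *Let $(\Theta,\nu)$ be $\sigma$-finite and let $\theta\mapsto r_\theta\in L^2(\mu)$ be a measurable family of ridge functions. For every $\varepsilon>0$ there is a countable family of ridge functions $r_i$ such that $(\sum_i|\langle f,r_i\rangle|^2)^{1/2}$ and $(\int|\langle f,r_\theta\rangle|^2d\nu)^{1/2}$ differ by at most $\varepsilon\|f\|$.*

*Proof.* As $L^2(\mu)$ is separable, we can partition $\Theta$ into countably many sets $\Theta_i$ of finite measure and choose $\theta_i\in\Theta_i$ with $\sum_i\int_{\Theta_i}\|r_\theta-r_{\theta_i}\|^2d\nu\le\varepsilon^2$. Take $r_i=\nu(\Theta_i)^{1/2}r_{\theta_i}$. ∎

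**THEOREM 1 (Optimal Frame Ratio).** *Let $n\ge2$ and $d\mu=w\,dx$. Suppose that $w$ vanishes outside an open set $U$ and that $1/w$ is locally integrable in $U$. Then*

$$\kappa(\mu)=\operatorname{ess\,sup}_Uw\,/\operatorname{ess\,inf}_Uw .$$

*In particular, $L^2(\mu)$ has a frame of ridge functions if and only if $w$ is essentially bounded above and away from zero on $U$.*

*Remark 1.* The hypothesis holds for every lower semicontinuous density, with $U=\{w>0\}$. The set $U$ need not be bounded or connected.

*Remark 2.* A frame restricts to a frame, with the same bounds, on any Borel subset. Hence the lower bound for $\kappa$ also applies when such a density is only the absolutely continuous part of $\mu$ on some affine subspace of dimension at least two.

Suppose that (1) holds. By Cauchy–Schwarz each $r_i$ is locally integrable in $U$. For $F\in C_c^\infty(U)$ put

$$\mathcal N(F)^2=\sum_i\Big|\int F\bar r_i\,dx\Big|^2=\sum_i\Big|\int P_{u_i}F\;\bar g_i\,dt\Big|^2 .$$

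Applying (1) to $f=F/w$ gives

$$A\int\frac{|F|^2}{w}\le\mathcal N(F)^2\le B\int\frac{|F|^2}{w}.\tag{4}$$

We first show that $\mathcal N$ is insensitive to small smooth errors in the Radon transform.

**LEMMA 2.** *For each compact $K\subset U$ there is a constant $C$ such that, for any functions $h_i\in C^\infty(\mathbf R)$ supported in $u_i\cdot K$,*

$$\sum_i\Big|\int h_i\bar g_i\,dt\Big|^2\le C\sup_i\|h_i\|_{C^n}^2 .$$

*Proof.* Choose a real $\chi\in C_c^\infty(U)$ equal to 1 near $K$. Uniformly in $u$, the function $P_u(\chi^2)$ has bounded derivatives and is bounded below on $u\cdot K$. Hence

$$H_i(x)=\chi(x)\,\frac{h_i}{P_{u_i}(\chi^2)}(u_i\cdot x)$$

has Sobolev norm $\|H_i\|_{H^n}\le C\|h_i\|_{C^n}$. Moreover,

$$\Big|\int h_i\bar g_i\,dt\Big|=\Big|\int H_i\,\chi\bar r_i\,dx\Big|\le\|H_i\|_{H^n}\|\chi r_i\|_{H^{-n}} .$$

Finally, by (4),

$$\sum_i\|\chi r_i\|^2_{H^{-n}}=(2\pi)^{-n}\int\frac{\mathcal N(\chi e^{i\xi\cdot x})^2}{(1+|\xi|^2)^{n}}\,d\xi\le CB\int\frac{\chi^2}{w}<\infty .\qquad∎$$

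The next lemma produces two wave packets, at any two prescribed places, whose Radon transforms nearly agree up to a phase in each direction.

**LEMMA 3.** *Let $\phi\in C_c^\infty(\mathbf R^n)$ and $y\in\mathbf R^n$. There are smooth functions $F_N,G_N$ and numbers $c_N(u)$ of modulus one such that $|F_N|=|\phi|$, $G_N$ is supported in $y+\operatorname{supp}\phi$, $|G_N|\to|\phi(\cdot-y)|$ uniformly, and*

$$\sup_u\|P_uG_N-c_N(u)P_uF_N\|_{C^n}\le C/N .$$

*Proof.* Since $n\ge2$, there is a unit vector $v\perp y$. Set

$$F_N(x)=e^{iNv\cdot x}\phi(x),\qquad c_N(\xi)=\exp\Big(-iN\,\frac{y\cdot\xi}{v\cdot\xi}\Big),$$

with $c_N(\xi)=1$ if $v\cdot\xi=0$. Then $c_N(\eta u)=c_N(u)$ for all real $\eta\neq0$. With $\zeta=\xi-Nv$ we have $\hat F_N(\xi)=\hat\phi(\zeta)$ and, for $v\cdot\xi\ne0$,

$$c_N(\xi)=e^{-iy\cdot\zeta}e(\zeta,1/N),\qquad e(\zeta,t)=\exp\Big(i\,\frac{t\,(y\cdot\zeta)(v\cdot\zeta)}{1+t\,v\cdot\zeta}\Big).$$

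The Taylor coefficients $q_j(\zeta)$ of $e(\zeta,t)$ at $t=0$ are polynomials of degree at most $2j$, and $q_0=1$. We claim that

$$\Big|c_N(\xi)-e^{-iy\cdot\zeta}\sum_{j=0}^nN^{-j}q_j(\zeta)\Big|\le CN^{-n-1}(1+|\zeta|)^{3n+3}.\tag{5}$$

For $|\zeta|\le N/2$ this follows from Taylor's formula. For $|\zeta|>N/2$ it follows because the left side is at most $C(1+|\zeta|)^{2n}$.

Now define

$$G_N(x)=e^{iNv\cdot x}\sum_{j=0}^nN^{-j}\big(q_j(-i\nabla)\phi\big)(x-y).$$

It has the required support and limiting modulus. By (5) and the rapid decay of $\hat\phi$,

$$|\hat G_N(\eta u)-c_N(u)\hat F_N(\eta u)|\le CN^{-n-1}\big(1+\big||\eta|-N\big|\big)^{-n-2},\qquad\eta\neq0.$$

Multiply by $(1+|\eta|)^n$ and integrate in $\eta$. ∎

*Proof of Theorem 1.* Assume (1). Take $\phi$ and $y$ such that $K=\operatorname{supp}\phi\cup(y+\operatorname{supp}\phi)$ lies in $U$. Apply Lemma 2 to $h_i=P_{u_i}G_N-c_N(u_i)P_{u_i}F_N$. Since $|c_N|=1$, we get $\mathcal N(G_N)-\mathcal N(F_N)\to0$. Then (4) gives

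$$A\int\frac{|\phi(x)|^2}{w(x)}\,dx\le B\int\frac{|\phi(x-y)|^2}{w(x)}\,dx .$$

Let $x_1$ and $x_2=x_1+y$ be Lebesgue points of $1/w$ in $U$, and let $|\phi|^2$ concentrate at $x_1$. We obtain $w(x_2)/w(x_1)\le B/A$, which is the lower bound for $\kappa(\mu)$.

Conversely, if $a\le w\le b$ on $U$, then

$$(2\pi)^{-n}\int|\langle f,e^{i\xi\cdot x}\rangle|^2d\xi=\int|f|^2w^2dx$$

lies between $a\|f\|^2$ and $b\|f\|^2$. Lemma 1 yields $\kappa(\mu)\le b/a$. ∎

## 3. FRAMES OF RIDGELETS ON THE SPHERE

### 3.1. Ridgelets Adapted to the Data

For the moment let $\mu$ be any probability measure on $\mathbf R^n$. Put $\varphi(x)=(1-|x|^2)_+$. For $z\in\operatorname{supp}\mu$ define

$$p_{z,j}(x)=\frac{\varphi(2^j(x-z))}{\int\varphi(2^j(y-z))\,d\mu(y)}\quad(j\ge0),\qquad p_{z,j}=0\quad(j<0).$$

For each $k\ge0$ take a countable Borel partition $\mathcal P_k$ of $\operatorname{supp}\mu$ into sets of diameter at most $2^{-k-1}$, and choose a point $z_Q$ in each $Q\in\mathcal P_k$.

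**DEFINITION 1.** The *adapted ridgelets with gap* $M\ge1$ are

$$\psi_{k,Q}=\Big(\frac{\mu(Q)}{M}\Big)^{1/2}\big(p_{z_Q,k}-p_{z_Q,k-M}\big),\qquad k\ge0,\ Q\in\mathcal P_k .$$

When $|x|=|z|=1$ we have

$$\varphi(2^j(x-z))=\big(2^{2j+1}(z\cdot x-1)+1\big)_+ .$$

So for $\mu$ on the sphere, $\psi_{k,Q}$ is a ridge function of direction $z_Q$ made of at most two ReLU neurons. For $k\ge M$ it has mean zero with respect to $\mu$. This condition takes the place of the vanishing moments required in [4].

### 3.2. Main Result

**THEOREM 2 (Frames for All Distributions).** *There is a constant $C_n$, depending only on $n$, such that (3) holds for every $\mu$, every $M\ge1$ and every $f\in L^2(\mu)$. In particular, $\kappa(\mu)=1$ for every probability measure on $\mathbf S^{n-1}$.*

*Remark 3.* The partitions can be chosen so that the number of ridgelets at level $k$ is comparable to the covering number of $\operatorname{supp}\mu$ at scale $2^{-k}$.

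*Remark 4.* Single ReLU neurons cannot form a frame when $\mu$ has no atoms (compare [17]). Indeed, take a weakly null sequence with $|f_N|=1$. If $r_i\ge0$ then $|\langle f_N,r_i\rangle|\le\langle1,r_i\rangle$, and dominated convergence contradicts (1).

*Remark 5.* The proof uses only that $\varphi$ is nonnegative, Lipschitz, compactly supported and bounded below on $|x|\le3/4$. The choice $\varphi(x)=(1-n^{-1/2}\sum|x_l|)_+$ gives the frames with two hidden layers mentioned in Section 1.3.

### 3.3. Averages and Martingales

In the rest of this section constants depend only on $n$. An *average at scale* $j\ge0$ is an operator

$$T_jf(x)=\langle f,p_{z(x),j}\rangle ,$$

where $z$ is a measurable map of $\operatorname{supp}\mu$ into itself with $|z(x)-x|\le2^{-j-1}$. It preserves constants, and $T_jf(x)$ depends only on the values of $f$ within distance $C2^{-j}$ of $x$.

For $\omega\in[0,1)^n$, the *$\omega$-cubes of generation* $j$ are the sets $\omega+2^{-j}(m+[0,1)^n)$, $m\in\mathbf Z^n$. Let $E_j^\omega$ be the conditional expectation on these cubes with respect to $\mu$, and put $E_j^\omega=0$ for $j<0$. These are orthogonal projections increasing to the identity.

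**LEMMA 4.** *On $L^2(\mu)$ we have $\|T_j\|\le C$, and $\|T_j(I-E_l^\omega)\|\le C2^{-(l-j)/2}$ for all $l\ge j$ and all $\omega$.*

*Proof.* The normalizing factor

$$m(x)=\int\varphi(2^j(y-z(x)))\,d\mu(y)$$

is at least $c\,\mu(B(x,2^{-j-2}))$. A ball of radius $C2^{-j}$ splits into a bounded number of sets $Y$ of diameter less than $2^{-j-2}$, and $m\ge c\,\mu(Y)$ on each of them. Therefore

$$\sup_y\int_{|x-y|\le C2^{-j}}\frac{d\mu(x)}{m(x)}\le C' .\tag{6}$$

This covering argument is familiar from nonparametric regression. It shows that $T_j$ is bounded on $L^1(\mu)$. It is also a contraction on $L^\infty(\mu)$, and so it is bounded on $L^2(\mu)$.

The kernel of $T_j(I-E_l^\omega)$ is $(I-E_l^\omega)p_{z(x),j}(y)$. It vanishes for $|x-y|>C2^{-j}$. Since $\varphi$ is Lipschitz, it is at most $C2^{j-l}/m(x)$ in modulus. By (6) the operator has norm at most $C2^{j-l}$ on $L^1(\mu)$. Its norm on $L^\infty(\mu)$ is at most 2, and interpolation finishes the proof. ∎

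**PROPOSITION 1.** *If $T_j$ is an average at scale $j$ for each $j\ge0$, then*

$$\int_{[0,1)^n}\sum_{j\ge0}\|T_jf-E_j^\omega f\|^2\,d\omega\le C\|f\|^2 .$$

*Proof.* Define uniformly bounded operators $D_j:L^2(\mu)\to L^2(d\mu\,d\omega)$ by

$$D_jf(x,\omega)=T_jf(x)-E_j^\omega f(x),$$

and put $G_j=D_jf$. We expand $f$ in a second grid $\omega'$:

$$f=\sum_{l\ge0}f_l,\qquad f_l=(E_l^{\omega'}-E_{l-1}^{\omega'})f .$$

Let $a_l^2=\int\|f_l\|^2d\omega'$, so that $\sum a_l^2=\|f\|^2$. Note that $G_j$ does not depend on $\omega'$. We claim that

$$\int|\langle D_jf_l,G_j\rangle|\,d\omega'\le C2^{-|j-l|/2}a_l\|G_j\|,\tag{7}$$

where the inner product and the norm of $G_j$ are those of $L^2(d\mu\,d\omega)$.

Let $l>j$. Lemma 4 gives $\|T_jf_l\|\le C2^{-(l-j)/2}\|f_l\|$. The function $f_l$ has mean zero on each $\omega'$-cube of generation $l-1$. Such a cube contributes to $E_j^\omega f_l$ only if it is not contained in a single $\omega$-cube of generation $j$. For a given cube this happens for a set of $\omega$ of measure at most $n2^{j-l+1}$. As $E_j^\omega$ is a contraction,

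$$\int\|E_j^\omega f_l\|^2d\omega\le n2^{j-l+1}\|f_l\|^2 ,$$

and (7) follows.

Let $l\le j$. Now $f_l$ is constant on the $\omega'$-cubes of generation $l$. Hence $D_jf_l(x,\omega)=0$ unless $x$ belongs to the set $Y(\omega')$ of points within $C2^{-j}$ of the boundaries of these cubes. Thus

$$|\langle D_jf_l,G_j\rangle|\le C\|f_l\|\,\|1_{Y(\omega')}G_j\| .$$

A given $x$ lies in $Y(\omega')$ for a set of $\omega'$ of measure at most $C2^{l-j}$. Cauchy–Schwarz in $\omega'$ gives (7) again.

Since $\|G_j\|^2=\sum_l\langle D_jf_l,G_j\rangle$ for every $\omega'$, (7) implies

$$\|G_j\|\le C\sum_l2^{-|j-l|/2}a_l .$$

Young's inequality completes the proof. ∎

### 3.4. Proof of the Main Result

If orthogonal projections $\Pi_j$ increase to the identity and vanish for $j<0$, then

$$\sum_{k\ge0}\|(\Pi_k-\Pi_{k-M})f\|^2=M\|f\|^2,\tag{8}$$

because each increment $\Pi_l-\Pi_{l-1}$ is counted $M$ times.

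For $x\in Q\in\mathcal P_k$ write $z_k(x)=z_Q$. Let $T_j$ and $T_j'$ be the averages at scale $j$ defined by the maps $z_j$ and $z_{j+M}$, and set both to zero for $j<0$. Then

$$M\sum_{k,Q}|\langle f,\psi_{k,Q}\rangle|^2=\sum_{k\ge0}\|T_kf-T'_{k-M}f\|^2 .$$

Apply Proposition 1 to both families. The square root of the right side differs by at most $C\|f\|$ from

$$\Big(\int\sum_{k\ge0}\|E_k^\omega f-E_{k-M}^\omega f\|^2d\omega\Big)^{1/2},$$

which equals $\sqrt M\,\|f\|$ by (8). Division by $\sqrt M$ gives (3). ∎

## 4. CURVATURE, CONVEXITY AND EXCEPTIONAL SETS

### 4.1. A Criterion for Nearly Tight Frames

On the sphere, neurons of one fixed direction can read off the value of a function at a point with increasing accuracy. We now isolate this property.

**DEFINITION 2.** Let $m$ be a finite Borel measure on $\mathbf R^n$. A *probe* for $m$ consists of a finite measure space $(\Theta,\nu)$, a measurable map $z:\Theta\to\mathbf R^n$, and operators

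$$T_jF(\theta)=\int F\,\bar r_{j,\theta}\,dm,\qquad j\ge0,$$

such that

(i) $r_{j,\theta}$ is a ridge function whose direction does not depend on $j$;

(ii) the $T_j$ are Hilbert–Schmidt operators from $L^2(m)$ to $L^2(\nu)$, with uniformly bounded operator norms;

(iii) $T_jF\to F\circ z$ in $L^2(\nu)$ for all $F\in C_c^\infty(\mathbf R^n)$.

By (ii) and (iii), the image of $\nu$ under $z$ has a bounded density $\rho$ with respect to $m$, and (iii) extends to all $F\in L^2(m)$. We say that the probe *reaches* the set $\{\rho>0\}$.

**PROPOSITION 2.** *Suppose that countably many probes together reach $m$-almost every point. Then $\kappa(\mu)=1$ for every probability measure $d\mu=w\,dm$ with $w$ bounded.*

*Proof.* Up to a $\mu$-null set, partition $\mathbf R^n$ into Borel sets $Y_1,Y_2,\dots$, on each of which $w\rho$ is bounded below for one of the probes. It suffices to find, for each such set $Y$ and each $\varepsilon>0$, ridge functions $r_i$ with

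$$\Big|\Big(\sum_i|\langle f,r_i\rangle|^2\Big)^{1/2}-\|1_Yf\|\Big|\le\varepsilon\|f\|,\qquad f\in L^2(\mu).\tag{9}$$

Indeed, we may then use accuracy $\varepsilon2^{-l}$ for $Y_l$ and take the union of the families.

Put $\beta=1_Y(w\rho)^{-1/2}$ and

$$S_jf(\theta)=\beta(z(\theta))\,T_j(wf)(\theta)=\langle f,\beta(z(\theta))r_{j,\theta}\rangle .$$

These operators are compact and uniformly bounded on $L^2(\mu)$. They converge strongly to $Jf=(\beta wf)\circ z$, and $\|Jf\|_{L^2(\nu)}=\|1_Yf\|$.

Take finite-rank orthogonal projections $\Pi_j$ which increase to the identity and commute with multiplication by $1_Y$. Set $S_j=0$ and $\Pi_j=0$ for $j<0$. Passing alternately to subsequences, as in the usual gliding hump argument, we may assume

$$\|(S_j-J)\Pi_{j-1}\|\le2^{-j},\qquad\|S_j(I-\Pi_j)\|\le2^{-j}.$$

From the identity

$$S_j-J\Pi_j=(S_j-J)\Pi_{j-1}+(S_j-J)(\Pi_j-\Pi_{j-1})+S_j(I-\Pi_j)$$

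we get $\sum_j\|S_jf-J\Pi_jf\|^2\le C\|f\|^2$. Applying (8) to $1_Yf$, we conclude that

$$\Big|\Big(\frac1M\sum_{k\ge0}\|(S_k-S_{k-M})f\|^2\Big)^{1/2}-\|1_Yf\|\Big|\le\frac{C}{\sqrt M}\|f\| .$$

By (i), $(S_k-S_{k-M})f(\theta)$ is the inner product of $f$ with a ridge function. Taking $M$ large and using Lemma 1 gives (9). ∎

### 4.2. Curved Manifolds

**THEOREM 3.** *Let $X\subset\mathbf R^n$ be a compact smooth submanifold without boundary, of dimension $1\le s<n$, with volume measure $m$. Suppose that at almost every point the second fundamental form is nondegenerate in some normal direction. Then $\kappa(\mu)=1$ for every $\mu$ having a bounded density with respect to $m$. The curvature hypothesis always holds if $X$ is real analytic.*

*Proof.* Call $u$ *good* if the height function $u\cdot x$ on $X$ has only nondegenerate critical points, with distinct critical values. The first condition says that $u$ is a regular value of the Gauss map $(x,u)\mapsto u$ on the unit normal bundle. By Sard's theorem and compactness it holds on an open set of full measure.

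Near such a $u$ the critical points $z_a(u)$ are smooth functions of $u$. The spherical gradient of $u\cdot z_a(u)$ is the component of $z_a(u)$ orthogonal to $u$. Where two critical values coincide, their difference therefore has the nonzero gradient $z_a-z_b$. So good directions form an open set of full measure.

The Gauss map is a local diffeomorphism wherever the second fundamental form is nondegenerate. By Fubini's theorem, almost every point of $X$ has a good normal direction. Thus almost all of $X$ is covered by countably many sets $z(V)$, where $V$ is a small open cap whose closure consists of good directions and $z$ is one of the branches $z_a$. Each such $z$ is a submersion, so the image of $du$ has positive density almost everywhere on $z(V)$. It remains to construct a probe with $\Theta=V$.

For smooth $F$, stationary phase [9, Section 7.7] gives, uniformly in $u\in V$,

$$\lambda^{s/2}\,\widehat{Fm}(\lambda u)=\sum_ac_a(u)\,e^{-i\lambda u\cdot z_a(u)}F(z_a(u))+O(1/\lambda),$$

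where the $|c_a|$ are bounded above and below. Let $c$ be the coefficient of our branch $z$. With $L=2^j$ define

$$T_jF(u)=\frac1{c(u)L}\int_L^{2L}\lambda^{s/2}e^{i\lambda u\cdot z(u)}\,\widehat{Fm}(\lambda u)\,d\lambda .$$

This is the pairing of $F$ with a ridge function of direction $u$, bounded uniformly in $u$ for fixed $j$. Since the critical values are distinct, the other branches average out, and $T_jF\to F\circ z$ uniformly on $V$.

The norms are controlled by a standard estimate (compare [21]). By Cauchy–Schwarz,

$$\begin{aligned}\int_V|T_jF|^2du&\le CL^{s-n}\int|\widehat{Fm}(\xi)|^2e^{-|\xi|^2/L^2}d\xi\\&=C'L^s\iint F(x)\overline{F(y)}\,e^{-L^2|x-y|^2/4}\,dm(x)\,dm(y).\end{aligned}$$

Since $m(B(x,r))\le Cr^s$, Schur's test bounds this by $C\|F\|^2_{L^2(m)}$. Proposition 2 applies.

If $X$ is analytic, consider a point of a component of $X$ farthest from the origin. The second fundamental form there is definite in the radial direction. Its determinant is therefore a nonzero analytic function on the normal bundle of that component, and vanishes only on a null set. ∎

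### 4.3. Hypersurfaces Which Admit All Distributions

**THEOREM 4.** *Let $X\subset\mathbf R^n$ be a compact connected real analytic hypersurface without boundary.*

(a) *If $X$ bounds a convex body, then $\kappa(\mu)=1$ for every probability measure on $X$.*

(b) *If it does not, and $n\ge4$, then $\kappa(\mu)=\infty$ for some probability measure on $X$.*

Part (b) is proved in the Appendix.

*Proof of* (a). Let $u(x)$ be the outer normal, and consider the caps

$$\Gamma(x,\delta)=\{y\in X:u(x)\cdot(x-y)<\delta\}.$$

Being compact and analytic, $X$ has finite order of contact with every line. In particular the caps shrink to $x$ as $\delta\to0$. For such convex hypersurfaces, Bruna, Nagel and Wainger [3] proved that there is $K\ge1$ with the following two properties:

- if $\Gamma(x,\delta)$ meets $\Gamma(y,\delta)$, then $\Gamma(y,\delta)\subset\Gamma(x,K\delta)$;
- the area of $\Gamma(x,2\delta)$ is at most $K$ times that of $\Gamma(x,\delta)$.

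Take $m=\nu=\mu$, $\Theta=\operatorname{supp}\mu$ and $z(x)=x$. Let $T_jF(x)$ be the $\mu$-average of $F$ over $\Gamma(x,\delta)$, where $\delta=2^{-j}$. Conditions (i) and (iii) are clear. Each $T_j$ is Hilbert–Schmidt because $\mu(\Gamma(x,\delta))$ is bounded below on $\operatorname{supp}\mu$. By Jensen's inequality,

$$\|T_j\|^2\le\sup_y\int_{W_y}\frac{d\mu(x)}{\mu(\Gamma(x,\delta))},\qquad W_y=\{x:y\in\Gamma(x,\delta)\}\subset\Gamma(y,K\delta).$$

Choose a maximal set of points $x_a\in W_y$ whose caps $\Gamma(x_a,\delta/K^2)$ are disjoint. These caps lie in $\Gamma(y,K^2\delta)$ and have areas comparable to its area, so their number is bounded. The caps $\Gamma_a=\Gamma(x_a,\delta/K)$ cover $W_y$, and $\Gamma_a\subset\Gamma(x,\delta)$ whenever $x\in\Gamma_a$. Each $\Gamma_a$ therefore contributes at most 1 to the integral. This proves (ii), and Proposition 2 applies with $w=1$. ∎

### 4.4. Discarding a Set of Small Probability

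**THEOREM 5.** *For every $\varepsilon>0$ there is a compact set $\Omega\subset[0,1]^n$ of volume greater than $1-\varepsilon$ such that $\kappa(\mu)=1$ for every $\mu$ with a bounded density vanishing outside $\Omega$.*

The proof is in the Appendix. The theorem shows that the hypothesis on $1/w$ in Theorem 1 cannot be dropped.

**COROLLARY 1.** *For every absolutely continuous $\mu$ and every $\varepsilon>0$ there is a Borel set $\Omega$ with $\mu(\Omega)>1-\varepsilon$ such that the conditional distribution $\mu(\cdot\mid\Omega)$ has $\kappa=1$.*

*Proof.* Most of the mass lies in a large cube, on a set where the density is bounded. Intersect this set with a rescaled copy of a set from Theorem 5 whose complement in the cube has sufficiently small volume. ∎

## 5. DISCUSSION

### 5.1. Quantitative Questions

For the standard Gaussian measure the obstruction is already large at low degree. Let $H_d$ be the normalized Hermite polynomial of even degree $d$. The projection of $g(u\cdot x)$ on the $d$th Hermite space is a multiple of $H_d(u\cdot x)$, and

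$$\langle H_d(u\cdot x),H_d(v\cdot x)\rangle=(u\cdot v)^d ;$$

this structure was exploited by Donoho and Johnstone [6]. Suppose that (1) holds just on that space. Averaging over rotations shows that $B/A$ is at least the ratio of the extreme nonzero eigenvalues of the kernel $(u\cdot v)^d$ on the sphere.

By the Funk–Hecke formula these eigenvalues are proportional to

$$\Big[\Gamma\Big(\frac{d-l}2+1\Big)\Gamma\Big(\frac{d+l+n}2\Big)\Big]^{-1},\qquad l=0,2,\dots,d,$$

where $\Gamma$ now denotes the gamma function. Hence

$$\frac BA\ge\binom{d+n/2-1}{d/2}.$$

This bound grows exponentially in $d$, and like $n^{d/2}$ for fixed $d$.

On the positive side, the constant $C_n$ furnished by our proof of Theorem 2 grows at least exponentially with $n$. We do not know whether a gap $M$ of polynomial size can be achieved. Theorems 3, 4(a) and 5 give no control on the number of neurons needed at a given resolution.

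### 5.2. Other Measures

We have not determined $\kappa(\mu)$ for every measure. Theorem 5 indicates that a complete answer, even for densities, must take account of sets of Besicovitch type. Self-similar measures of dimension greater than one are a natural next case. It is also open whether Theorem 4(b) holds for surfaces in $\mathbf R^3$, where the exponents in our argument are exactly critical.

## APPENDIX

*Proof of Theorem 4(b).* Let $m$ be surface measure and $s=n-1\ge3$. If $X$ were contained in the boundary of its convex hull, it would equal that boundary, by invariance of domain. So $X$ meets the interior of its convex hull. By the proof of Theorem 3 we can choose a point $x_0$ there whose normal is good. In particular the Gaussian curvature at $x_0$ is not zero.

*Step 1.* Every hyperplane through $x_0$ meets $X$ transversally somewhere. This is clear unless it is the tangent hyperplane at $x_0$. That hyperplane has points of $X$ on both sides, so its intersection with $X$ disconnects $X$ and is infinite. Only finitely many points of the intersection are critical.

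By compactness of $\mathbf S^{n-1}$ there are finitely many smooth embedded arcs $\gamma_a:[-1,1]\to X$ and a number $\delta>0$ with the following property. For every $u$, some arc satisfies $(u\cdot\gamma_a)'\ge\delta$, and the image of $(-1,1)$ under $u\cdot\gamma_a$ contains

$$I_u=[u\cdot x_0-\delta,\;u\cdot x_0+\delta].$$

Let $\mu$ be the normalized sum of $m$ and the images of $dt$ under the $\gamma_a$. Suppose that (1) holds.

*Step 2.* The upper frame bound implies

$$\sum_i\Big|\int_{-1}^1e^{-i\eta t}\,r_i(\gamma_a(t))\,dt\Big|^2\le C$$

for all real $\eta$. As $(1+\eta^2)^{-3/4}$ is integrable, the numbers

$$b_i^2=\sum_a\|1_{[-1,1]}\,r_i\circ\gamma_a\|^2_{H^{-3/4}(\mathbf R)}$$

are summable. Let $h\in H^{3/4}(\mathbf R)$ be supported in $I_{u_i}$, and change variables by $u_i\cdot\gamma_a$ for the appropriate arc. This change of variables, together with its Jacobian, acts boundedly on $H^{3/4}$, uniformly in $i$. We obtain

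$$\Big|\int h\bar g_i\,dt\Big|\le Cb_i\|h\|_{H^{3/4}} .\tag{10}$$

*Step 3.* Let $\chi\ne0$ be a smooth cutoff on $X$, supported within distance $\delta$ of $x_0$. We take the support so small that $X$ has nonzero curvature there and is a graph over its tangent space $\mathcal T$ at $x_0$.

For $\zeta\in\mathcal T$ let $f_\zeta=\chi e^{i\zeta\cdot x}$ off the arcs and $f_\zeta=0$ on them. Its norm is positive and independent of $\zeta$. The image $h_{u,\zeta}$ of $f_\zeta\,dm$ under $x\mapsto u\cdot x$ is supported in $I_u$ and has Fourier transform $\widehat{\chi m}(\eta u-\zeta)$.

Plancherel's theorem in the tangential variables gives $\int_{\mathcal T}|\widehat{\chi m}(\xi-\zeta)|^2d\zeta\le C$ for all $\xi$. Stationary phase gives $|\widehat{\chi m}(\xi)|^2\le C|\xi|^{-s}$. Use the first bound for $|\eta|\le2N$ and the second for $|\eta|>2N$. We find

$$\operatorname*{ave}_{|\zeta|\le N}\|h_{u,\zeta}\|^2_{H^{3/4}}\le C\int\frac{(1+|\eta|)^{3/2}}{(N+|\eta|)^{s}}\,d\eta\le CN^{5/2-s},$$

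uniformly in $u$. By (10), the average of $\sum_i|\langle f_\zeta,r_i\rangle|^2$ is at most $CN^{5/2-s}\sum_ib_i^2$. This tends to zero, contradicting the lower frame bound. ∎

*Proof of Theorem 5.* We construct thin slabs which meet $\Omega$ only near a prescribed point. Write $x=(x',y)$ with $x'\in D=[0,1]^{n-1}$, and put $p=2n-2$.

*Step 1: a family of hyperplanes.* Divide $D$ into cubes $I$ of side $1/R$, where $R$ is a power of 2. For one such cube, let $d_1,\dots,d_p$ be $R$ times the signed distances to the hyperplanes of its faces, positive inside $I$. These are affine functions, with $0\le d_a\le1$ on $I$ and $|d_a|\le R$ on $D$. Let

$$I^\tau=\{\xi\in I:\min_ad_a(\xi)\ge\tau\},\qquad0<\tau<1/4 .$$

For an integer $K\ge1$ and digits $\sigma\in\{0,1\}^{p\times K}$, define the affine function

$$\ell_\sigma(\xi)=\sum_{a=1}^p2^{-(a-1)K}s_a,\qquad s_a=\sum_{k=1}^K\sigma_{a,k}\,2^{-k}\Big(d_a(\xi)+R\Big(1-\frac kK\Big)\Big),$$

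and put $\delta=2^{-pK}$. We need two facts.

(A) *If $\xi$ is interior to $I$, an interval of length $\delta$ contains $\ell_\sigma(\xi)$ for at most $\prod_a6R/d_a(\xi)$ values of $\sigma$.*

The coefficients $d_a+R(1-k/K)$ decrease in $k$ and are at least $d_a$. Looking at the first digit which differs, we see that different digits in block $a$ give values of $s_a$ at least $2^{-K}d_a$ apart. Also $0\le s_a\le2R$. Once the earlier blocks are fixed, the condition on $\ell_\sigma$ confines $s_a$ to an interval of length $(4R+1)2^{-K}$. This leaves at most $6R/d_a$ choices for block $a$, which proves (A).

(B) *If $\xi\in D\setminus I$, the length of $\bigcup_\sigma(\ell_\sigma(\xi)+[0,\delta])$ is at most $7R$ and tends to zero as $K\to\infty$.*

Choose $a$ with $d_a(\xi)<0$, and let $k=\lfloor K(1+d_a/R)\rfloor$. For $i>k$ we have

$$|d_a+R(1-i/K)|\le R(i-k)/K .$$

There are $2^{(a-1)K+k}$ ways to fix the digits up to position $(a,k)$. For each of them, the remaining digits and the interval $[0,\delta]$ sweep out a set of diameter at most

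$$2^{-(a-1)K}\Big(\frac{2R}K\,2^{-k}+(4R+1)2^{-K}\Big).$$

The total length is thus at most $2R/K+(4R+1)2^{Kd_a/R}$, which proves (B).

*Step 2: the operators.* Level $j\ge1$ of the construction has parameters $R_j,\tau_j,K_j,h_j$, with $R_j$ nondecreasing and $0<h_j\le1$. Put $\delta_j=2^{-pK_j}$. Let $\Theta$ be the set of

$$\theta=(x',y,\sigma_1,\sigma_2,\dots),$$

where $(x',y)$ is uniform in $[0,1]^n$ and the $\sigma_j\in\{0,1\}^{p\times K_j}$ are independent and uniform.

Let $I=I_j(\theta)$ be the cube of side $1/R_j$ containing $x'$, and let $c_I$ be its center. Let $\ell_{j,\theta}$ be the function $\ell_{\sigma_j}$ for this cube. Put

$$L_{j,\theta}(\xi)=\sum_{i<j}h_i\big(\ell_{i,\theta}(\xi)-\ell_{i,\theta}(c_I)\big).$$

This function depends only on $I$ and $\sigma_1,\dots,\sigma_{j-1}$. Define the slab

$$S_{j,\theta}=\Big\{(\xi,t):\ t-L_{j,\theta}(\xi)\in h_j\big(\lfloor y/h_j\rfloor+\ell_{j,\theta}(\xi)+[0,\delta_j]\big)\Big\}.$$

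There are finitely many slabs at each level. For $F\in L^2(\mathbf R^n)$, let $V_jF(\theta)$ be the average of $F$ over $S_{j,\theta}\cap(I^{\tau_j}\times\mathbf R)$. We claim that

$$\|V_j\|^2\le C(n,R_j)\,\log^{n-1}(1/\tau_j),\tag{11}$$

whatever $K_j$, $h_j$ and the earlier levels may be.

To see this, fix $I$ and the earlier digits. After a shear we may assume $L_{j,\theta}=0$. Fix $\xi\in I^{\tau_j}$ and average $F(\xi,\cdot)$ over the vertical section of the slab. By Jensen's inequality, the mean square of this average over $y$ and $\sigma_j$ is at most

$$\int|F(\xi,t)|^2\;\#\{(q,\sigma):q\in\mathbf Z,\ t/h_j\in q+\ell_\sigma(\xi)+[0,\delta_j]\}\,dt .$$

At most $4R_j+2$ values of $q$ occur. By (A), the count is therefore at most $C(n,R_j)/\prod_ad_a(\xi)$. The mean of $1/\prod_ad_a$ over $I^{\tau_j}$ is at most $C\log^{n-1}(1/\tau_j)$. Minkowski's inequality and Cauchy–Schwarz in $\xi$, followed by summation over $I$, give (11).

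As $h_j\to0$ with the other parameters fixed, $V_jF$ tends to

$$\bar V_jF(\theta)=\operatorname*{ave}_{\xi\in I^{\tau_j}}F\big(\xi,y+L_{j,\theta}(\xi)\big)$$

for continuous compactly supported $F$. By (11), $V_j\to\bar V_j$ strongly. Jensen's inequality gives $\|\bar V_j\|^2\le|I|/|I^{\tau_j}|\le2^n$.

*Step 3: choice of parameters.* We may assume $\varepsilon<1$. Group the levels into consecutive stages. Stage $b\ge1$ consists of $N_b$ levels, all with

$$R_j=2^b,\qquad\tau_j=\frac{\varepsilon\,2^{-b}}{4nN_b}.$$

By (11) we can take $N_b$ so large that $\|V_j\|^2\le N_b$ throughout the stage. The remaining parameters are chosen one level at a time.

First choose $K_j$. There are finitely many pairs $(I,L_{j,\theta})$. For each pair, the vertical sections of the union of the slabs lie in $h_j$-periodic sets whose density is controlled by (B). By dominated convergence we can take $K_j$ so large that

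$$\bigcup_\theta S_{j,\theta}\cap\big((D\setminus I_j(\theta))\times[0,1]\big)$$

has volume at most $\tau_j$, for every $h_j\le1$. This set will be discarded. So will the margins $(I\setminus I^{\tau_j})\times[0,1]$, whose total volume is at most $(2n-2)\tau_j$.

Next choose $h_j$. Let $\Pi_{j-1}$ be the orthogonal projection on the span of the finitely many kernels of $V_1,\dots,V_{j-1}$. Let $\eta_1,\dots,\eta_{j-1}>0$ be the numbers fixed at the earlier levels. Take $h_j$ so small that

$$\|(V_j-\bar V_j)\Pi_{j-1}\|\le1,\qquad h_j\Big(1+\sup_\theta\|\ell_{j,\theta}\|_{C^1(D)}\Big)\le2^{-j}\min(1,\eta_1,\dots,\eta_{j-1}).\tag{12}$$

Finally choose $\eta_j>0$ so that the points of $[0,1]^n$ within vertical distance $\eta_j$ of a face of a slab of level $j$ have volume at most $\tau_j$. Discard these too.

The total volume discarded is at most $\sum_j2n\tau_j=\varepsilon/2$. Let $\Omega$ be a compact subset of what remains, of volume greater than $1-\varepsilon$.

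*Step 4: the probe.* By construction $S_{j,\theta}\cap\Omega\subset I^{\tau_j}\times\mathbf R$. Hence, for $F$ supported in $\Omega$, $V_jF(\theta)$ is a multiple of the integral of $F$ over the whole slab.

Tilt the slab by adding $\sum_{i>j}h_i\ell_{i,\theta}(\xi)$ to its height. By (12) this moves its faces by less than $\eta_j$ over $D$, so its intersection with $\Omega$ is unchanged. The tilted slab has slope $\sum_{i\ge1}h_i\nabla\ell_{i,\theta}$, which does not depend on $j$. On $\Omega$, therefore, the kernels of all the $V_j$ at $\theta$ are ridge functions with a common direction.

Let $T_b$ be the mean of the operators $V_j$ of stage $b$. We have

$$V_j=V_j\Pi_{j-1}+V_j(\Pi_j-\Pi_{j-1}).$$

By (12) and Cauchy–Schwarz,

$$\|T_bF\|\le(2^{n/2}+1)\|F\|_2+N_b^{-1/2}\sum_{j\text{ in stage }b}\|(\Pi_j-\Pi_{j-1})F\|_2\le(2^{n/2}+2)\|F\|_2 .$$

The slopes are bounded and $R_j\to\infty$. Together with (12), this shows that the sets $S_{j,\theta}\cap(I\times\mathbf R)$ shrink to the point $z(\theta)=(x',y)$, uniformly in $\theta$. So $T_bF\to F\circ z$ for continuous compactly supported $F$, and hence for all $F\in L^2(\mathbf R^n)$.

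Restrict to functions supported in $\Omega$ and to parameters with $z(\theta)\in\Omega$. We obtain a probe for Lebesgue measure on $\Omega$ which reaches all of $\Omega$. Proposition 2 completes the proof. ∎

## REFERENCES

1. R. Basri, M. Galun, A. Geifman, D. Jacobs, Y. Kasten, and S. Kritchman, Frequency bias in neural networks for input of non-uniform density, *Proc. Mach. Learn. Res.* **119** (2020), 685–694.
2. R. Bi and W. Deng, Fully deterministic shallow neural networks with localized activations: Condition number estimates, arXiv:2610.09357, 2026.
3. J. Bruna, A. Nagel, and S. Wainger, Convex hypersurfaces and Fourier transforms, *Ann. of Math.* **127** (1988), 333–365.
4. E. J. Candès, Harmonic analysis of neural networks, *Appl. Comput. Harmon. Anal.* **6** (1999), 197–218.
5. T. Coulhon, G. Kerkyacharian, and P. Petrushev, Heat kernel generated frames in the setting of Dirichlet spaces, *J. Fourier Anal. Appl.* **18** (2012), 995–1066.
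6. D. L. Donoho and I. M. Johnstone, Projection-based approximation and a duality with kernel methods, *Ann. Statist.* **17** (1989), 58–106.
7. D. E. Dutkay and C.-K. Lai, Uniformity of measures with Fourier frames, *Adv. Math.* **252** (2014), 684–707.
8. K. J. Falconer, Sets with prescribed projections and Nikodym sets, *Proc. London Math. Soc.* **53** (1986), 48–64.
9. L. Hörmander, "The Analysis of Linear Partial Differential Operators I," Springer-Verlag, Berlin, 1983.
10. A. Iosevich, C.-K. Lai, B. Liu, and E. Wyman, Fourier frames for surface-carried measures, *Int. Math. Res. Not.* (2022), 1644–1665.
11. R. L. Jones, R. Kaufman, J. M. Rosenblatt, and M. Wierdl, Oscillation in ergodic theory, *Ergodic Theory Dynam. Systems* **18** (1998), 889–935.
12. U. Keich, On $L^p$ bounds for Kakeya maximal functions and the Minkowski dimension in $\mathbf R^2$, *Bull. London Math. Soc.* **31** (1999), 213–221.
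13. C.-K. Lai, On Fourier frame of absolutely continuous measures, *J. Funct. Anal.* **261** (2011), 2877–2889.
14. N. Murata, An integral representation of functions using three-layered networks and their approximation bounds, *Neural Networks* **9** (1996), 947–956.
15. F. J. Narcowich, P. Petrushev, and J. D. Ward, Localized tight frames on spheres, *SIAM J. Math. Anal.* **38** (2006), 574–594.
16. F. Nazarov, S. Treil, and A. Volberg, The $Tb$-theorem on non-homogeneous spaces, *Acta Math.* **190** (2003), 151–239.
17. A. M. Powell and A. H. Spaeth, Nonnegativity constraints for structured complete systems, *Trans. Amer. Math. Soc.* **368** (2016), 5783–5806.
18. U. Shaham, A. Cloninger, and R. R. Coifman, Provable approximation properties for deep neural networks, *Appl. Comput. Harmon. Anal.* **44** (2018), 537–557.
19. S. Sonoda, L. Galimberti, Y. Xu, I. Ishikawa, and M. Ikeda, Constructive universal approximation by infinite-dimensional neural networks via Gaussian-weighted ridgelet transform, arXiv:2610.24293, 2026.
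20. S. Sonoda and N. Murata, Neural network with unbounded activation functions is universal approximator, *Appl. Comput. Harmon. Anal.* **43** (2017), 233–268.
21. R. S. Strichartz, Fourier asymptotics of fractal measures, *J. Funct. Anal.* **89** (1990), 154–187.
22. X. Tolsa, Littlewood–Paley theory and the $T(1)$ theorem with non-doubling measures, *Adv. Math.* **164** (2001), 57–116.
23. S. Zhang, H. Zhao, Y. Zhong, and H. Zhou, Why shallow networks struggle to approximate and learn high frequencies, arXiv:2306.17301, 2023.
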